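\documentclass[journal]{IEEEtran}
\usepackage{algorithmic,algorithm}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ws}{W^\star}
\newcommand{\zalg}{\mathcal{Z}_{\rm Alg}}

\title{Near-optimal policies from the fewest generalized Benders cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the order of $\epsilon^{-n/2}$ generalized Benders cuts are needed to approximate a smooth, strongly convex cost-to-go in $n$ states to accuracy $\epsilon$. In control, however, the cuts are only a means of obtaining a greedy policy. This paper determines how many cuts the policy needs. For control-affine systems we prove that $O(\epsilon^{-d})$ valid cuts give a policy that loses at most $\epsilon$ per step, where $d=\sum_{j=1}^n k_j/(4k_j-2)$ and $k_j$ is the length of the Lie brackets of the input directions needed to span $j$ dimensions. For a constant input matrix with $m$ columns, $d=(n+m)/4$, so with few inputs the number of cuts falls almost to its square root. We prove a matching lower bound for arbitrary cuts when the input directions are bracket generating, and when they are constant and a generic curvature condition holds. The upper bound extends to the input-constrained linear-quadratic regulator. For a constant input matrix and smooth noise, the $Q$-Benders algorithm attains the bound up to a logarithm if its sample points lie on a suitably stretched grid. This includes a class of problems that are not convex in the state.
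\end{abstract}

\section{Introduction}

Approximate dynamic programming often represents future costs by the pointwise maximum of finitely many lower bounds, or cuts. The idea underlies dual dynamic programming (DDP) \cite{pereira}. It was extended to infinite-horizon value functions in \cite{gddp}, and to $Q$-functions by Warrington \cite{warrington}. The input is then chosen by solving a small optimization problem with one constraint per cut. The number of cuts therefore governs both the offline and the online effort, and one would like to know how small it can be for a given closed-loop performance.

For the cost-to-go itself the answer is known. The question was raised in \cite{gddp}, where the number was observed to be exponential in the state dimension $n$. Building on work of Gruber \cite{gruber}, Gaubert, McEneaney and Qu \cite{gaubert} showed that $\Theta(\epsilon^{-n/2})$ affine minorants are necessary and sufficient to approximate a smooth, strongly convex function to accuracy $\epsilon$.

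Guarantees for the policy are usually inherited from the accuracy of the cost-to-go, through bounds such as that of \cite{singh}. The complexity results for stochastic DDP in \cite{lan,zhang,leclere} likewise control the policy through the gap to the lower bound. Strong convexity alone does not improve matters. On a mesh of width $h$, the standard estimates give a value error of order $h^2$ and an input error of order $h$ \cite{santos}, which again costs $h^2$. Dimension-free bounds exist for finite-horizon problems with one initial state \cite{barros}, but that task does not require a feedback law on a region. In \cite{warrington} it was suggested that cuts should be placed with the policy in mind, and finite termination was proved for one such scheme. To our knowledge, it has remained open whether any placement improves on the exponent $n/2$.

In this paper we show that the policy has its own exponent,
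\begin{equation}\label{eq:d}
d=\sum_{j=1}^n \frac{k_j}{4k_j-2}\,.
\end{equation}
Here $k_j$ is the bracket length needed for the input directions to span $j$ dimensions, and a term with $k_j=\infty$ equals $1/4$. With $m$ inputs, $d$ is smaller than $n/2$ whenever $m<n$, and equals $(n+m)/4$ if the input matrix is constant. We construct $O(\epsilon^{-d})$ valid cuts whose value error is at most $\sqrt\epsilon$ but whose policy loses at most $\epsilon$. We then prove matching lower bounds, and show that tangent cuts at independently sampled points remain at the exponent $n/2$. Finally, for stochastic systems with a constant input matrix, we show that the algorithm of \cite{warrington} attains the new exponent when many inputs are sampled at each of relatively few states.

The closest earlier result that we know of is due to Davydov \cite{davydov}. He showed that piecewise constants on $I$ thin convex cells approximate a smooth scalar function at the rate $I^{-2/(n+1)}$, and that this is the saturation order. It matches our exponent for $m=1$, and our lower bound for a constant input matrix is a vector-valued counterpart of his. In our setting the cells and their constants cannot be chosen separately, because both come from one convex function. This restriction is what brings in Lie brackets, for which we use methods from \cite{hormander,nsw,tao}.

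Section \ref{sec:problem} sets out the problem. Section \ref{sec:upper} constructs the cuts, and Section \ref{sec:lower} proves the lower bounds. The algorithm is analysed in Section \ref{sec:alg}, examples follow in Section \ref{sec:examples}, and Section \ref{sec:conclusion} concludes. The Appendix treats the constrained linear-quadratic regulator (LQR).

\section{Problem statement}\label{sec:problem}

\subsection{Infinite-horizon control problem}

We consider the problem
\begin{subequations}\label{eq:problem}
\begin{align}
V^\star(x):=\inf_\pi\quad & \mathbb E\sum_{t=0}^\infty\gamma^t\ell(x_t,u_t)\\
\text{s.~t.}\quad & x_{t+1}=f(x_t,u_t)+w_t\,,\\
& u_t=\pi(x_t)\in\U\,,\quad x_0=x\,,
\end{align}
\end{subequations}
with $x_t\in\R^n$, a closed convex set $\U\subseteq\R^m$, and $\gamma\in(0,1]$. The dynamics $f(x,u)=a(x)+B(x)u$ are continuous. The stage cost $\ell\ge0$ is continuous, and $\mu$-strongly convex in $u$. The disturbances $w_t$ are independent and identically distributed, and may be zero. We assume that the Bellman equation holds, so that $V^\star(x)=\min_{u\in\U}Q^\star(x,u)$, where
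\begin{align*}
Q^\star(x,u)&=\ell(x,u)+\Ws(f(x,u))\,,\\
\Ws(y)&:=\gamma\,\mathbb E\,V^\star(y+w)\,.
\end{align*}
We call $\Ws$ the cost-to-go. Let $\pi^\star(x)$ be the minimizing input, and let $F(x):=f(x,\pi^\star(x))$. Performance is measured on a compact set $\X$, and we write $\Y:=F(\X)$.

\subsection{Cuts and policy loss}

The generalized Benders cuts of \cite{warrington} have the form $q_i(x,u)=\ell(x,u)+\nu_i^\top f(x,u)+\xi_i$. The maximum of $I$ such cuts is
\begin{equation}\label{eq:QI}
Q_I=\ell+W_I\circ f\,,\qquad W_I(y)=\max_i\{\nu_i^\top y+\xi_i\}\,.
\end{equation}
We also refer to the affine functions in \eqref{eq:QI} as cuts, and call $\nu_i$ the \emph{slope}. A cut is \emph{active} where it attains the maximum, and the convex set on which it does so is its \emph{cell}. The \emph{value error} is $e:=\Ws-W_I$.

The greedy policy $\pi_I(x):=\arg\min_{u\in\U}Q_I(x,u)$ solves a convex problem, whether or not $Q_I$ is convex in $x$. Its \emph{loss} is
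\[
\rho_I(x):=Q^\star(x,\pi_I(x))-V^\star(x)\ge0\,.
\]
The closed-loop cost always satisfies $V^{\pi_I}-V^\star\ge\rho_I$. Conversely, suppose that the closed loop stays in $\X$ and $\rho_I\le\epsilon$ there. Telescoping shows that the expected cost of the first $T$ steps is at most $V^\star+\epsilon\sum_{t<T}\gamma^t$. For $\gamma<1$ this gives $V^{\pi_I}-V^\star\le\epsilon/(1-\gamma)$.

Our object of study is $I^\star(\epsilon)$, the least number of cuts, with any coefficients, for which $\rho_I\le\epsilon$ on $\X$.

\subsection{Input directions}

The following assumptions apply in Sections \ref{sec:upper} and \ref{sec:lower}.

\begin{ass}\label{ass:W}
The function $\Ws$ is finite and convex on $\R^n$. It is $C^3$ with positive definite Hessian on an open set $\Omega\supset\Y$.
\end{ass}

In particular $\pi^\star$ is continuous and $\Y$ is compact.

\begin{ass}\label{ass:G}
There is a smooth map $G:\Omega\to\R^{n\times m}$ of rank $m$ with $B(x)=G(F(x))$ on $\X$. Let the vector fields $X_1,\dots,X_m$ be its columns, and let $\D^k(y)$ be the span at $y$ of their Lie brackets of length at most $k$. For each $k$, the dimension $n_k$ of $\D^k(y)$ does not depend on $y$.
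\end{ass}

Thus $G(y)$ lists the directions in which the input can move the successor state away from $y$. One takes $G=B$ if $B$ is constant, and $G=B\circ F^{-1}$ if $F$ is a diffeomorphism.

The \emph{weights} in \eqref{eq:d} are $k_j:=\min\{k:n_k\ge j\}$, with $k_j=\infty$ if there is no such $k$. We set $\D^\infty:=\R^n$ and $n_\infty:=n$. The fields are \emph{bracket generating} if all weights are finite. Near any point there is an \emph{adapted frame}, meaning a smooth basis $Y_1,\dots,Y_n$ in which $Y_i=X_i$ for $i\le m$, and $Y_j$ is a bracket of length $k_j$ whenever $k_j<\infty$.

Positive constants $C,c$ may change from line to line. They depend on the problem, including $n$, but not on the accuracy or the cuts. For a small parameter $\delta$ we define
\begin{equation}\label{eq:h}
h_k:=\delta^{\frac{k}{2k-1}},\quad h_\infty:=\delta^{\frac12},\quad\text{so that}\quad\prod_{j=1}^n h_{k_j}=\delta^{2d}.
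\end{equation}
These scales have a heuristic explanation. A loss of $\delta^2$ allows $e$ to have slope $\delta$ along the input directions. A displacement $h$ of weight $k$ can be made by following those directions for a distance $h^{1/k}$, so it changes $e$ by at most $\delta h^{1/k}$. Within one cell, however, $e$ bends by $h^2$. The two quantities agree at $h=h_k$.

\section{Construction of the cuts}\label{sec:upper}

\subsection{Slopes along the input directions}

Only $m$ components of the slope matter to the policy. The following lemma uses no property of $\Ws$ other than Lipschitz continuity of its gradient near $\Y$.

\begin{lem}\label{lem:policy}
Let $x\in\X$ and $y=F(x)$. If a cut active at $y$ has a slope $\nu$ with $\|B(x)^\top(\nu-\nabla\Ws(y))\|\le\delta$, and $\delta$ is small, then $\rho_I(x)\le C\delta^2$.
\end{lem}
\begin{proof}
Put $v:=\pi_I(x)-\pi^\star(x)$ and
\[
\Delta:=\ell(x,\pi_I(x))-\ell(x,\pi^\star(x))+\nabla\Ws(y)^\top B(x)v\,.
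\]
First-order optimality of $\pi^\star(x)$ gives $\Delta\ge\frac\mu2\|v\|^2$. The cut equals $Q_I(x,\cdot)$ at $\pi^\star(x)$, and is at most $Q_I(x,\cdot)$ at the minimizer $\pi_I(x)$. Hence
\[
\ell(x,\pi_I(x))-\ell(x,\pi^\star(x))+\nu^\top B(x)v\le0\,,
\]
and so $\Delta\le\delta\|v\|$. It follows that $\|v\|\le2\delta/\mu$ and $\rho_I(x)\le\Delta+C\|v\|^2\le C\delta^2$.
\end{proof}

\subsection{Charts adapted to the brackets}

We need local coordinates that vary slowly along the input directions. A \emph{chart of weight $k$}, indexed by $b$, consists of smooth functions $g_b\ge0$ and $\tau_{b,j}$, with one $\tau_{b,j}$ for each $j$ such that $k_j=k$. They are defined on an open set in which $P_b:=\{g_b\le n+1\}$ is compact.

\begin{lem}\label{lem:charts}
Let $\Z\subset\Omega$ be compact. For small $\delta$ and each $k\in\{k_1,\dots,k_n\}$ there is a finite family of charts of weight $k$ with the following properties.
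\begin{enumerate}
\item[(i)] Each point of $\Z$ has $g_b\le1$ for some $b$, and lies in at most $C$ of the sets $P_b$.
\item[(ii)] On $P_b$, the first and second derivatives of $\tau_{b,j}$ and of $h_k^2g_b$ are bounded by $C$.
\item[(iii)] On $P_b$, $h_k^2|X_ig_b|+h_k|X_i\tau_{b,j}|\le C\delta$ for $i\le m$.
\item[(iv)] If one chart is selected for each weight, then on the intersection of their sets $P_b$ the Jacobian of the $n$ functions $\tau_{b,j}$ has an inverse bounded by $C$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $k=\infty$. The span of all brackets is involutive and has constant rank. By the Frobenius theorem it has local first integrals with independent differentials, one for each infinite weight. Take these as the $\tau_{b,j}$, and put $g_b(z)=\|z-b\|^2/r_b^2$, for finitely many points $b$ and small radii $r_b$ independent of $\delta$. Since $X_i\tau_{b,j}=0$ and $h_\infty^2=\delta$, properties (i)--(iii) hold.

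Now let $k<\infty$. Write $\Z$ as a finite union of compact pieces, each having an adapted frame on a neighbourhood. We build charts for each piece and take their union. Put $r:=\delta^{1/(2k-1)}$, so that $h_k=r^k$. Define $\bar k_j:=\min\{k_j,k\}$ and $Z_j:=r^{\bar k_j}Y_j$. The bracket $[Y_i,Y_j]$ involves only those $Y_l$ with $\bar k_l\le\bar k_i+\bar k_j$. The coefficients of $[Z_i,Z_j]$ in the frame $(Z_l)$ are therefore bounded uniformly in $r\le1$.

As in \cite{nsw,tao}, define coordinates $s=s^b(z)$ about a point $b$ by $z=\exp(Z)b$, where $Z=\sum_js_jZ_j$ and $\exp$ is the time-one flow. Write the derivative of $\exp(tZ)b$ with respect to $s_i$ as $\sum_l v_l(t)Z_l$. Then $v(0)=0$ and
\[
\sum_l\dot v_lZ_l=Z_i-\sum_lv_l\,[Z,Z_l]\,,
\]
so $v(1)$ is within $C\|s\|$ of the $i$th unit vector. Inverting this Jacobian gives $|Z_is_j|\le2$ for $\|s\|\le c$. Replacing $r$ by a constant multiple, we obtain for each fixed $R$ and all small $r$
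\begin{equation}\label{eq:scaled}
|Z_is^b_j|\le C_R\quad\text{where }\|s^b\|\le R\,.
\end{equation}

The unscaled coordinates $\zeta_j^b:=r^{\bar k_j}s_j^b$ do not depend on $r$. They have uniformly bounded derivatives and inverse Jacobian near $b$. Set
\[
g_b:=\|s^b\|^2,\qquad\tau_{b,j}:=\zeta^b_j\quad(k_j=k)\,.
\]
Then (ii) holds because $h_k^2g_b=\sum_jr^{2(k-\bar k_j)}(\zeta_j^b)^2$. Property (iii) follows from \eqref{eq:scaled}, since $X_i=Z_i/r$ and $h_k^2/r=\delta$.

For (i), note that $g_b(z)=g_z(b)$, and let the points $b$ form a maximal subset of the piece in which no two points have $g_b(b')\le1$. The sets $\{g_b\le1\}$ then cover the piece. By \eqref{eq:scaled}, moving from a point $z$ to a point of $\{\|s^z\|\le c\}$, or back, changes any coordinate vector $s^{b}$ of norm at most $\sqrt{n+1}$ by at most $1/2$, if $c$ is small. Hence the sets $\{\|s^b\|\le c\}$ are disjoint. Those with $z\in P_b$ all lie in $\{\|s^z\|\le\sqrt{n+1}+1\}$. Each of these sets has volume comparable to $\prod_jr^{\bar k_j}$, so there are at most $C$ such $b$.

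For (iv), observe that for finite $k$ the differentials of the $\tau_{b,j}$ are within $Cr$ of the covectors dual to the frame. Those covectors vanish on $\D^{k-1}$ and are independent on $\D^k$. The differentials of infinite weight are independent and vanish on all brackets. Up to an error that tends to zero with $\delta$, the Jacobian is thus block triangular in an adapted frame, with invertible diagonal blocks. The bound is uniform by compactness, as only finitely many frames and first integrals are used.
\end{proof}

\subsection{Upper bound}

We start from \emph{all} tangent planes of $\Ws$, and lower the plane at $z$ by an amount $\phi(z)$. Slow variation of $\phi$ along the input directions keeps the active slopes accurate. Cusps in $\phi$ ensure that only finitely many planes are ever active.

\begin{thm}[Upper bound]\label{thm:upper}
Under Assumptions \ref{ass:W} and \ref{ass:G}, for every $\epsilon\in(0,1]$ there are at most $C\epsilon^{-d}$ cuts such that $Q_I\le Q^\star$ everywhere, $e\le\sqrt\epsilon$ on $\Y$, and $\rho_I\le\epsilon$ on $\X$.
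\end{thm}
\begin{proof}
Apply Lemma \ref{lem:charts} to a compact neighbourhood $\Z\subset\Omega$ of $\Y$. Let $\beta$ be the $1$-periodic function equal to $t(1-t)$ on $[0,1]$. For a constant $K$ and a shift $\theta\in[0,1]^n$, both chosen below, define on $\Z$
\[
\phi:=\sum_kh_k^2\min_b\Big\{g_b+\sum_{j:\,k_j=k}\beta\Big(\frac{K\tau_{b,j}}{h_k}-\theta_j\Big)\Big\}.
\]
The sum is over the distinct weights. The minimum is over the charts of weight $k$ whose set $P_b$ contains the point. By (i), a minimizing chart has $g_b\le1+n/4<n+1$. Hence $\phi$ is continuous, and $0\le\phi\le C\delta$. For $z\in\Z$, define
\begin{align*}
l_z(y)&:=\Ws(z)+\nabla\Ws(z)^\top(y-z)-\phi(z)\\
&\phantom{:}=\Ws(y)-D(y,z)-\phi(z)\,,
\end{align*}
where $D$ is the Bregman distance of $\Ws$. Each $l_z$ is a global minorant of $\Ws$, and $D(y,z)\ge c\|y-z\|^2$ on $\Z\times\Z$.

Let $S$ be the set of points that minimize $D(y,\cdot)+\phi$ over $\Z$ for some $y\in\Y$. We use the cuts $l_z$ with $z\in S$. Those active at $y\in\Y$ correspond exactly to the minimizers for that $y$. Fix such a pair $(y,z)$. Comparison with the candidate $y$ gives
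\begin{equation}\label{eq:local}
e(y)\le\phi(y)\le C\delta\,,\qquad\|y-z\|^2\le C\delta\,.
\end{equation}
In particular, $z$ is interior to $\Z$. Select a chart attaining the minimum at $z$ for each weight. Let $\tau_1,\dots,\tau_n$ be their functions, and let $\tilde\phi$ be the expression for $\phi$ with these charts held fixed. Then $\tilde\phi\ge\phi$ near $z$, with equality at $z$. So $z$ is a local minimizer of $D(y,\cdot)+\tilde\phi$.

\emph{Slopes.} By (iii), the one-sided derivatives of $\tilde\phi$ along $\pm X_i(z)$ are at most $CK\delta$ in magnitude. As $\nabla_zD=-\nabla^2\Ws(z)(y-z)$, minimality gives
\[
\|G(z)^\top\nabla^2\Ws(z)(y-z)\|\le CK\delta\,.
\]
Taylor expansion and \eqref{eq:local} now yield
\begin{equation}\label{eq:slope}
\|G(y)^\top(\nabla\Ws(y)-\nabla\Ws(z))\|\le CK\delta\,.
\end{equation}

\emph{Location of $z$.} Let $\Theta$ be the map with components $K\tau_j/h_{k_j}$. We claim that $\Theta(z)\in\theta+\mathbb Z^n$. Suppose that this fails in component $j$. By (iv), the $\tau_i$ are coordinates near $z$. Move along the curve on which $\tau_j$ changes at unit rate and the others are constant. Its first two derivatives at $z$ are bounded by $C$, by (ii) and (iv). Along it, $D(y,\cdot)$ and the terms $h_k^2g_b$ have second derivatives bounded independently of $K$. The $j$th $\beta$-term has second derivative $-2K^2$, and the other $\beta$-terms are constant. For a large fixed $K$ the total is negative, which contradicts minimality.

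\emph{Counting.} For each selection of charts, let $P$ be the intersection of $\Z$ and their sets $P_b$. The area formula and \eqref{eq:h} give
\begin{multline*}
\int_{[0,1]^n}\#\{z\in P:\Theta(z)\in\theta+\mathbb Z^n\}\,d\theta\\
=\int_P|\det\nabla\Theta|\le C\delta^{-2d}\operatorname{vol}P\,.
\end{multline*}
By (i), the volumes of all the sets $P$ sum to at most $C$. So there is a shift $\theta$ for which $|S|\le C\delta^{-2d}$. The theorem follows from \eqref{eq:local}, \eqref{eq:slope} and Lemma \ref{lem:policy}, with $\delta=c\sqrt\epsilon$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

A lower bound requires a region in which the cuts actually influence the input.

\begin{ass}\label{ass:point}
There is an interior point $x_0$ of $\X$ such that $u_0:=\pi^\star(x_0)$ is interior to $\U$, the functions $\ell$ and $f$ are $C^2$ near $(x_0,u_0)$, and the Jacobian of $F$ at $x_0$ is invertible.
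\end{ass}

Here $\pi^\star$ and $F$ are $C^1$ near $x_0$, by the implicit function theorem. Write $y_0:=F(x_0)$ and $\nu_0:=\nabla\Ws(y_0)$. Throughout this section $O$ is a sufficiently small ball about $y_0$. We consider arbitrary cuts, which need not be lower bounds, and require only that
\begin{equation}\label{eq:avg}
\int_\X\rho_I(x)\,dx\le\epsilon\,.
\end{equation}
There are three cases.
\begin{enumerate}
\item[(a)] The input directions are bracket generating.
\item[(b)] $B$ is constant and, for some $\theta\in\R^m$, the matrix
\[
\Gamma:=\begin{bmatrix}\nabla^2(\theta^\top\Phi)&J^\top\\J&0\end{bmatrix}
\]
is nonsingular at $y_0$. Here $\Phi:=B^\top\nabla\Ws$, and $J$ is the Jacobian of $\Phi$.
\item[(c)] The weights are arbitrary, and the cuts satisfy $|e|\le\sqrt\epsilon$ on $\Y$, as those of Theorem \ref{thm:upper} do.
\end{enumerate}
The condition in (b) says that the form $\nabla^3\Ws(y_0)[B\theta,\cdot,\cdot]$ is nondegenerate on $\ker J$. For a given Hessian, it holds for all third derivatives outside a proper algebraic set.

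\subsection{From policy loss to slope error}

Fix a small $\eta_0>0$. Call a slope $\nu$ \emph{tame} if $\|\nu-\nu_0\|\le\eta_0$, or if $B$ is constant and $\|B^\top(\nu-\nu_0)\|\le\eta_0$.

\begin{lem}\label{lem:reverse}
Let $O_{\rm t}$ be the part of $O$ covered by cells with tame slopes. Then $\int_{O_{\rm t}}\|G^\top\nabla e\|^2\,dy\le C\int_\X\rho_I\,dx$.
\end{lem}
\begin{proof}
Consider the following equations for $(x,u)$:
\begin{equation}\label{eq:ift}
f(x,u)=y\,,\qquad\nabla_u\ell(x,u)+B(x)^\top\nu=0\,.
\end{equation}
For $\nu=\nu_0$, their Jacobian at $(x_0,u_0)$ is invertible. Indeed, a kernel vector leaves $f$ unchanged to first order, and hence also $\nabla_uQ^\star$. It is therefore tangent to the graph of $\pi^\star$, and it vanishes by Assumption \ref{ass:point}. Thus \eqref{eq:ift} has a solution near $(x_0,u_0)$ for each $y\in O$ and each tame $\nu$.

If a cut with slope $\nu$ is active at $y$, then \eqref{eq:ift} implies $u=\pi_I(x)$. Since $y=f(x,\pi_I(x))$, different points $y$ give different states $x$. For fixed $\nu$, the second equation determines $u$, and hence $y$, as a uniformly Lipschitz function of $x$. So $dy\le C\,dx$ on each cell.

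Finally, $B(x)^\top\nabla e(y)=\nabla_uQ^\star(x,u)$ inside a cell. Both this vector and $G(y)-B(x)=G(y)-G(F(x))$ have norm at most $C\|u-\pi^\star(x)\|$. As $\rho_I(x)\ge\frac\mu2\|u-\pi^\star(x)\|^2$, we obtain $\|G(y)^\top\nabla e(y)\|^2\le C\rho_I(x)$. Integration completes the proof.
\end{proof}

To show that slopes are tame we use three known facts. If convex functions converge on an open set to a $C^1$ function, their subgradients converge to its gradient locally uniformly \cite[Thm.~24.5]{rockafellar}. In case (a), every distributional solution of $\sum_iX_i^2v=0$ is smooth \cite{hormander}. Also in case (a), Jerison's inequality \cite{jerison} gives a ball $O_1\subset O$ about $y_0$ such that all Lipschitz functions $v$ satisfy
\begin{equation}\label{eq:poincare}
\min_{\bar v\in\R}\|v-\bar v\|_{L^2(O_1)}\le C\|G^\top\nabla v\|_{L^2(O)}\,.
\end{equation}

\begin{lem}\label{lem:consistent}
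Let $W_N$ be a sequence of maxima of cuts satisfying \eqref{eq:avg} with $\epsilon\to0$. Then the following holds along a subsequence. In cases (a) and (c), $\partial W_N\to\nabla\Ws$ uniformly near $y_0$. In case (b), $B^\top\nabla W_N\to\Phi$ almost everywhere near $y_0$.
\end{lem}
\begin{proof}
Case (c) is the first fact above. In the other cases, pass to a subsequence along which the greedy policies $\pi_N$ converge to $\pi^\star$ almost everywhere. For almost every $y=F(x)\in O$, the points $y_N:=f(x,\pi_N(x))$ tend to $y$. Optimality of $\pi_N(x)$ provides $\nu_N\in\partial W_N(y_N)$ with
\begin{equation}\label{eq:nuN}
G(y)^\top\nu_N\to G(y)^\top\nabla\Ws(y)\,.
\end{equation}

Consider case (a), and fix a countable dense set of such points $y$. After a diagonal extraction, at each of them either $\nu_N$ is bounded, or $\|\nu_N\|\to\infty$ and $\nu_N/\|\nu_N\|\to\omega(y)$. In the second event, $G(y)^\top\omega(y)=0$.

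Suppose that the second event occurs at all these points in some ball $O'$. Take a smaller closed ball $O''\subset O'$, and let $\mathcal C_N$ be the subset of the closure of $O'$ on which $W_N\le\max_{O''}W_N$. For large $N$, $W_N$ is not constant on $O''$, so a point of $O''$ attaining this maximum lies on the boundary of $\mathcal C_N$. A subsequence of the $\mathcal C_N$ therefore converges to a convex body $\mathcal C\supseteq O''$ whose boundary meets $O'$.

For $y\in O'\setminus\mathcal C$ in the dense set, $\nu_N$ separates $y_N$ from $\mathcal C_N$, so $\omega(y)$ separates $y$ from $\mathcal C$. Letting $y$ approach the boundary, we find at every boundary point in $O'$ a unit normal orthogonal to all $X_i$. The normal is unique at almost every boundary point. By the divergence theorem, the indicator $v$ of $\mathcal C$ satisfies $X_iv=0$ in $O'$ for all $i$. It would thus be smooth, a contradiction.

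The points with bounded $\nu_N$ are therefore dense. For $\nu\in\partial W_N(z)$, monotonicity gives $\nu^\top(y_N-z)\le\nu_N^\top(y_N-z)$. Applying this to finitely many such points surrounding $z$ shows that the $W_N$ are locally uniformly Lipschitz. After subtracting constants, a subsequence converges locally uniformly to a convex function $U$. By \eqref{eq:nuN} and density, $G^\top\nabla(U-\Ws)=0$ wherever $U$ is differentiable. By \eqref{eq:poincare}, $U-\Ws$ is constant near $y_0$, which proves the claim.

In case (b), $y_N$ lies in the plane $y+\operatorname{range}B$. On almost every such plane, \eqref{eq:nuN} gives convergent subgradients of the restrictions of $W_N$ at a dense set of points. The argument of the last paragraph applies within the plane, and shows that every limit is the restriction of $\Ws$ plus a constant. The subgradients of the restrictions therefore converge.
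\end{proof}

\subsection{Volume of the cells}

\begin{lem}\label{lem:cells}
There is an $\eta_1>0$ with the following property. If $\delta$ is small, $e$ is $\eta_1$-Lipschitz on $O$, and for some constant $\bar e$
\[
\|e-\bar e\|_{L^2(O)}+\|G^\top\nabla e\|_{L^2(O)}\le\delta\,,
\]
then $I\ge c\,\delta^{-2d}$.
\end{lem}
\begin{proof}
Let $O'$ be the concentric ball of half the radius, and fix an adapted frame. For a weight $k$ and $\theta\in\R^{n_k}$, write $Y_\theta:=\sum_{j\le n_k}\theta_jY_j$. We first show that for fixed $\theta$ and small $t>0$,
\begin{equation}\label{eq:shift}
|e(y+tY_\theta(y))-e(y)|\le R(y)+C_\theta\eta_1t^2,
\end{equation}
where $\|R\|_{L^2(O')}\le C_\theta\delta t^{1/k}$. For $k=\infty$ this follows from the bound on $e-\bar e$.

For finite $k$ we argue as in \cite[\S4]{hormander}. In the free nilpotent group of step $2k_j$ on $m$ generators, the element $\exp(\theta_jY_j)$ is a finite product of exponentials of multiples of the generators. Dilate this identity by $t^{1/k_j}$. The corresponding flows then have the same Taylor expansion in $t^{1/k_j}$ up to order $2k_j$. Composing over $j$, we find that $y+tY_\theta(y)$ is within $C_\theta t^2$ of the image of $y$ under a fixed number of flows of the $X_i$, each run for a time $O(t^{1/k})$. These flows distort volume by a bounded factor, so each changes $e$ by at most $C_\theta\delta t^{1/k}$ in $L^2$. This proves \eqref{eq:shift}.

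Set $t=Kh_k$ with $K\ge1$, so that $\delta t^{1/k}\le t^2/K$, and define
\[
E_y(\theta):=t^{-2}\big(e(y+tY_\theta(y))-e(y)\big)\,.
\]
For a small $\kappa>0$, call $y\in O'$ \emph{good} if, for every weight $k$, we have $|E_y(\theta)|\le\kappa^2$ at all $\theta\in\kappa\mathbb Z^{n_k}$ with $\|\theta\|\le2$. Given $\kappa$, choose $\eta_1$ small and $K$ large. By \eqref{eq:shift} and Chebyshev's inequality, the points that are not good then fill at most a fraction $\frac12(2n)^{-n}$ of $O'$.

Since $W_I$ is convex, $E_y(\theta)-C\|\theta\|^2$ is concave, with $C$ independent of $\kappa$ and $K$. At a good point, interpolation within a grid cube gives $E_y(\theta)\ge-C\kappa^2$ for $\|\theta\|\le3/2$. If $\|\theta\|\le1$ and $\theta'$ is the nearest grid point, it follows that
\[
E_y(\theta)\le2E_y(\theta')-E_y(2\theta'-\theta)+C\kappa^2\le C\kappa^2.
\]
On the other hand, if $\|\theta\|=1$ and both points $y\pm tY_\theta(y)$ lie in one cell, then Assumption \ref{ass:W} gives $E_y(\theta)+E_y(-\theta)\ge c$. We fix $\kappa$ so small that this cannot happen at a good point.

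Now intersect a cell with $O'$. If the result has positive volume, John's theorem gives an inscribed ellipsoid $\mathcal E$ whose $n$-fold dilate contains it. Let $r_1\le\dots\le r_n$ be the semi-axes of $\mathcal E$. Suppose that the concentric ellipsoid of half the size contains a good point $y$. The span of axes $j,\dots,n$ meets $\D^{k_j}(y)$ nontrivially, because $n_{k_j}\ge j$. It thus contains some $Y_\theta(y)$ with $\|\theta\|=1$, and the previous paragraph forces $r_j\le Ch_{k_j}$. This holds for all $j$, so the cell has volume at most $C\delta^{2d}$ in $O'$.

In each remaining cell, at least a fraction $(2n)^{-n}$ of the points are not good. These cells fill at most half of $O'$, and the other half needs at least $c\delta^{-2d}$ cells.
\end{proof}

\begin{thm}[Lower bound]\label{thm:lower}
Let Assumptions \ref{ass:W}--\ref{ass:point} hold. In each of cases (a), (b) and (c), any family of cuts satisfying \eqref{eq:avg} has $I\ge c\,\epsilon^{-d}$. In cases (a) and (b), therefore,
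\[
I^\star(\epsilon)=\Theta(\epsilon^{-d})\quad\text{as }\epsilon\to0\,.
\]
\end{thm}
\begin{proof}
Otherwise there is a sequence of families with $I\epsilon^d\to0$, and hence $\epsilon\to0$. Pass to the subsequence of Lemma \ref{lem:consistent}, and shrink $O$ as needed.

In cases (a) and (c), all slopes active on $O$ are eventually tame, and the Lipschitz constant of $e$ tends to zero. Lemma \ref{lem:reverse} gives $\|G^\top\nabla e\|_{L^2(O)}\le C\sqrt\epsilon$. The same bound holds for $e-\bar e$ on a smaller ball, by \eqref{eq:poincare} in case (a) and by hypothesis in case (c). Lemma \ref{lem:cells} gives $I\ge c\epsilon^{-d}$, a contradiction.

In case (b), cells with tame slopes eventually cover half of $O$. Take $O$ so small that every average $\bar\Gamma$ of values of $\Gamma$ on $O$ has $|\det\bar\Gamma|\ge c$. Let $\mathcal C$ be the part of such a cell in $O$, with slope $\nu$, and let $s^2$ be the mean of $\|\Phi-B^\top\nu\|^2$ over $\mathcal C$. Map the unit ball onto the John ellipsoid of $\mathcal C$, with semi-axes $r_i$, and average $\Gamma$ against a fixed smooth bump function on the ball. In coordinates along the axes, integration by parts gives
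\[
r_i\,\big\|\overline{\partial_i\Phi}\big\|\le Cs\,,\qquad r_ir_j\,\big\|\overline{\partial_i\partial_j\Phi}\big\|\le Cs\,.
\]
Multiply $\bar\Gamma$ on both sides by $\operatorname{diag}(r_1,\dots,r_n,1,\dots,1)$. The result is a matrix of order $n+m$ with entries $O(s)$. Taking determinants gives $(\operatorname{vol}\mathcal C)^2\le Cs^{n+m}$. By Lemma \ref{lem:reverse} and Jensen's inequality,
\[
\epsilon\ge c\sum_{\mathcal C}(\operatorname{vol}\mathcal C)^{1+\frac4{n+m}}\ge c\,I^{-\frac4{n+m}}.
\]
As $d=(n+m)/4$, this is again a contradiction.
\end{proof}

\subsection{Independent sampling}

The experiments in \cite{warrington} sample either state-input pairs, or states whose inputs then follow the policy. An idealized outcome of either scheme is one exact tangent cut per independent sample. This does not attain the exponent $d$ when $m<n$.

\begin{prop}\label{prop:iid}
Under Assumptions \ref{ass:W}--\ref{ass:point}, let the cuts support $\Ws$ at $I$ independent points, whose common density is bounded above and away from zero near $y_0$. Then $\mathbb E\int_\X\rho_I\ge cI^{-2/n}$ for large $I$.
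\end{prop}
\begin{proof}
With probability tending to one, all slopes active on $O$ are tame. Put $h=I^{-1/n}$. The expected number of samples in the concentric half of $O$ with no other sample within distance $h$ is at least $cI$. So there are at least $cI/2$ of them with probability at least $c/2$. The cell of each such sample $z$ contains a ball of radius $ch$ about $z$. On that ball $\nabla e(y)=\nabla^2\Ws(z)(y-z)+O(h^2)$, so it contributes at least $ch^{n+2}$ to the left-hand side in Lemma \ref{lem:reverse}.
\end{proof}

\section{Benders algorithm on a stretched grid}\label{sec:alg}

The construction in Theorem \ref{thm:upper} uses $\Ws$. We now show that, for constant $B$ and smooth noise, the same exponent is attained without knowing it. Define the Bellman operator
\[
\T W(y):=\gamma\,\mathbb E\min_{u\in\U}\big\{\ell(y+w,u)+W(f(y+w,u))\big\}.
\]
The following replaces Assumptions \ref{ass:W}--\ref{ass:point}.

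\begin{ass}\label{ass:alg}
The matrix $B$ is constant with rank $m$, $\gamma<1$, $\U$ is compact, and $\min_{u\in\U}\ell(x,u)>0$ for almost every $x$. In addition:
\begin{enumerate}
\item[(i)] The noise has a compactly supported $C^3$ density $p$ with $\|\nabla p\|\le Cp^{3/4}$.
\item[(ii)] Some closed ball $\Z$ contains $\mathcal F:=f(\X\times\U)$ in its interior, and $\Z+\operatorname{supp}p\subseteq\X$.
\item[(iii)] There are constants $\alpha>0$ and $0\le\sigma<\mu/\|B\|^2$ such that $\T W_I+\frac\sigma2\|\cdot\|^2$ is $\alpha$-strongly convex on $\Z$ for every iterate of Algorithm \ref{alg}.
\end{enumerate}
\end{ass}

Section \ref{sec:examples} gives two classes of problems for which (iii) can be checked in advance. Choose orthonormal coordinates whose first $m$ axes span the range of $B$, and let
\begin{equation}\label{eq:grid}
\zalg:=\Z\cap\big(\delta\mathbb Z^m\times\sqrt\delta\,\mathbb Z^{n-m}\big)\,.
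\end{equation}
This grid has $M\le C\delta^{-(n+m)/2}$ points. Points that differ by an element of the range of $B$ form a \emph{column}, which corresponds to many inputs applied at one state.

For $\sigma=0$, Algorithm \ref{alg} is Variant A of \cite{warrington} with an expectation in the one-stage problem. That problem depends on a pair $(x,u)$ only through $z=f(x,u)$, up to an additive constant, so we list the points $z$. Expectations are assumed to be evaluated exactly. For $\sigma>0$, every cut carries the same extra term $-\frac\sigma2\|f(x,u)\|^2$, and the policy problem remains strongly convex.

\begin{algorithm}[t]
\caption{$Q$-Benders algorithm on the grid \eqref{eq:grid}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $I=0$ and $W_0=0$
\WHILE{$\max_{z\in\zalg}\{\T W_I(z)-W_I(z)\}>\delta^2$}
\STATE Pick $z\in\zalg$, cyclically or uniformly at random
\STATE Evaluate $H_I:=\T W_I$ and its gradient at $z$
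\STATE $l(y)\gets H_I(z)+\nabla H_I(z)^\top(y-z)-\frac\sigma2\|y-z\|^2$
\STATE $W_{I+1}\gets\max\{W_I,l\}$, $I\gets I+1$
\ENDWHILE
\STATE Return $Q_I=\ell+W_I\circ f$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Cuts generated by the algorithm]\label{thm:alg}
Let Assumption \ref{ass:alg} hold, let $\epsilon\le1/2$, and put $\delta=c\sqrt\epsilon$ with $c$ small. With cyclic picks, Algorithm \ref{alg} terminates after
\[
O\big(\epsilon^{-(n+m)/4}\log(1/\epsilon)\big)
\]
iterations. With random picks, the same holds in expectation with one more factor $\log(1/\epsilon)$. On termination, $Q_I\le Q^\star$ on $\X\times\U$ and $V^{\pi_I}-V^\star\le\epsilon$ on $\X$.
\end{thm}
\begin{proof}
Let $V_i:=\min_uQ_i(\cdot,u)$, so that $H_i(y)=\gamma\int_\X V_i(x)p(x-y)\,dx$ on $\Z$. By (iii), a cut made from $H_i$ lies below $H_i$ on $\Z$. By induction, the $W_i$ and $H_i$ increase with $i$ and lie below $\Ws=\T\Ws$. The $V_i$ are thus uniformly bounded on $\X$, and the $H_i$ have uniformly bounded derivatives up to order three. A cut $l$ made at $z$ from $H_i$ satisfies
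\begin{equation}\label{eq:tangent}
\tfrac\alpha2\|y-z\|^2\le H_i(y)-l(y)\le C\|y-z\|^2\quad\text{on }\Z\,.
\end{equation}

\emph{Termination.} Let the algorithm run without stopping. Divide the iterations into epochs, each ending as soon as every grid point has been picked within it. Write $W^{(k)}$ for the iterate after epoch $k$, and set
\[
H^{(k)}:=\T W^{(k)},\qquad E_k:=\sup_{j,\;y\in\mathcal F}\big(W_j(y)-W^{(k)}(y)\big).
\]
Then $H_j\le H^{(k)}+\gamma E_k$ for all $j$.

Suppose that a later cut $l$, made at $z$ from $H_j$, exceeds $W^{(k+1)}$ at $y\in\mathcal F$. A grid point within $C\sqrt\delta$ of $y$ was picked in epoch $k+1$, so \eqref{eq:tangent} gives
\begin{align*}
H^{(k)}(y)-C\delta&\le W^{(k+1)}(y)<l(y)\\
&\le H^{(k)}(y)+\gamma E_k-\tfrac\alpha2\|y-z\|^2.
\end{align*}
Hence $E_{k+1}\le\gamma E_k+C\delta$, and $\|y-z\|^2\le C(\delta+E_k)$.

Let $l'$ be a cut made at the same $z$ in epoch $k+1$, from $H_i$ say. Then $l-l'$ is the linearization at $z$ of $H_j-H_i$. This function is at most $\gamma E_k$, and its Hessian is bounded by $CE_k$. Therefore
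\[
E_{k+1}\le(\gamma+C\delta+CE_k)E_k\,.
\]
The first recursion makes $E_k$ small within a bounded number of epochs, and the second then gives geometric decay. After epoch $k+1$ the Bellman error on the grid is at most $\gamma E_k$, so $O(\log(1/\delta))$ epochs suffice. An epoch takes $M$ cyclic picks, or $O(M\log M)$ random picks in expectation.

\emph{Old cuts.} At termination, put $H:=\T W_I$. Let $T_z$ be the cut that $H$ would give at $z$, and let $D(y,z):=H(y)-T_z(y)$. For a stored cut $l$ made at $z$ from $H_i$, call $\eta:=H(z)-H_i(z)\ge0$ its \emph{deficit}. Since $0\le V_I-V_i\le C$, condition (i) and H\"older's inequality give
\[
\|\nabla(H-H_i)(z)\|\le C\!\int_\X(V_I-V_i)\,p(\cdot-z)^{3/4}\le C\eta^{3/4}.
\]
By Young's inequality,
\begin{equation}\label{eq:stale}
|l(y)-T_z(y)+\eta|\le\eta/2+C\|y-z\|^4.
\end{equation}
Also $H\ge\T0\ge c>0$ on $\Z$, so $W_0$ is never within $C\delta$ of $H$.

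At each grid point, some stored cut is within $\delta^2$ of $H$. By \eqref{eq:tangent} it was made within distance $C\delta$ of that point, and hence in the same column. By \eqref{eq:stale} its deficit is at most $C\delta^2$. Call these cuts \emph{fresh}. They show that $W_I\ge H-C\delta$ on $\mathcal F$. As $\T$ is a contraction, $\Ws-W_I\le C\delta$ on $\mathcal F$. Hence $V^\star-V_I\le C\delta$ on $\X$, and differentiating the density gives
\begin{equation}\label{eq:gradH}
\|\nabla\Ws-\nabla H\|\le C\delta\quad\text{on }\mathcal F\,.
\end{equation}

\emph{Slopes.} Let $l$ be active at $y\in\mathcal F$, made at $z$ with deficit $\eta$. By \eqref{eq:tangent}, $\|y-z\|^2\le C\delta$. Let $g$ be the projection of $\nabla_zD(y,z)$ onto the range of $B$, so that $\|g\|\le C\sqrt\delta$. Let $L$ bound $\|\nabla_z^2D\|$. In the column of $z$, a fresh cut was made at some $z'$ within $C\delta$ of $z-g/L$. Thus
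\[
D(y,z')\le D(y,z)-\|g\|^2/(2L)+C\delta^2.
\]
That cut does not exceed $l$ at $y$. Applying \eqref{eq:stale} to both cuts gives
\[
D(y,z')\ge D(y,z)+\eta/2-C\delta^2.
\]
Together these imply $\|g\|^2+\eta\le C\delta^2$.

Now $\nabla_yD=-\nabla_zD+O(\|y-z\|^2)$, and $\nabla l-\nabla T_z=O(\eta^{3/4})$. With \eqref{eq:gradH}, this yields
\[
\|B^\top(\nabla l(y)-\nabla\Ws(y))\|\le C\delta\,.
\]
Apply Lemma \ref{lem:policy} to the stage cost $\ell-\frac\sigma2\|f\|^2$ and the cost-to-go $\Ws+\frac\sigma2\|\cdot\|^2$, for which the active cut is affine. We obtain $\rho_I\le C\delta^2$ on $\X$. By (ii) the closed loop stays in $\X$, so $V^{\pi_I}-V^\star\le C\delta^2/(1-\gamma)\le\epsilon$.
\end{proof}

\section{Examples}\label{sec:examples}

Table \ref{tab} compares the two exponents. Its second row has the dimensions of the larger test systems in \cite{warrington}. Their cost-to-go is only piecewise quadratic, and the Appendix shows that the upper bound still holds.

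\begin{table}[t]
\caption{Exponent of $1/\epsilon$ in the number of cuts}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Input directions & Finite weights & Policy & Value\\
\hline\hline
Single input & $1$ & $(n+1)/4$ & $n/2$\\
Constant, $n=8$, $m=3$ & $1,1,1$ & $11/4$ & $4$\\
Constant, $n=3$, $m=2$ & $1,1$ & $5/4$ & $3/2$\\
Unicycle, $n=3$, $m=2$ & $1,1,2$ & $4/3$ & $3/2$\\
Engel, $n=4$, $m=2$ & $1,1,2,3$ & $49/30$ & $2$\\
\hline
\end{tabular}
\end{table}

\subsubsection*{Prescribed input directions}
Let $G$ be smooth and bounded on $\R^n$, and satisfy the rank conditions of Assumption \ref{ass:G} near $\X/2$, where $\X$ is a ball. Take $V(x)=\|x\|^2$, no noise, $\U=\R^m$ and $B(x)=G(x/2)$. Define
\begin{align*}
\pi(x)&:=-(\gamma/\mu)B(x)^\top\nabla V(x/2)\,,\\
a(x)&:=x/2-B(x)\pi(x)\,,\\
\ell(x,u)&:=\tfrac\mu2(\|u\|^2-\|\pi(x)\|^2)+V(x)-\gamma V(x/2)\,.
\end{align*}
Then $V$ solves the Bellman equation, with minimizer $\pi$. For large $\mu$ we have $\ell\ge V/2$, so $\gamma^tV(x_t)\to0$ along every trajectory of finite cost. Hence $V^\star=V$ and $F(x)=x/2$, and Assumptions \ref{ass:W}--\ref{ass:point} hold. The construction also works for a small smooth perturbation of $V$ with compact support away from the origin. This realizes case (b) for all $n$ and $m$.

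\subsubsection*{Unconstrained LQR}
Suppose that $\Ws(y)=\frac12y^\top Py$ and $B$ is constant. Take tangent cuts at the points $z=Bv$, with $v$ on a sufficiently large bounded grid of spacing $\delta$. An active cut has $B^\top P(y-z)=O(\delta)$, so $I^\star(\epsilon)=O(\epsilon^{-m/2})$. The curvature condition in case (b) therefore cannot simply be dropped.

\subsubsection*{Stochastic systems}
Assumption \ref{ass:alg}(i) holds for $p(w)\propto\max\{1-\|w\|^2,0\}^4$. Part (ii) holds for suitable large balls if $\|a(x)\|\le\lambda\|x\|+C$ with $\lambda<1$.

If $a$ is linear and $\ell(x,u)-\frac{\alpha}{2\gamma}\|x\|^2$ is jointly convex, then each $V_i$ is $(\alpha/\gamma)$-strongly convex, and part (iii) holds with $\sigma=0$. This includes stable input-constrained LQR with positive definite weights and additive noise.

For nonlinear $a$, let $\ell(x,u)=g(x)+\frac\mu2\|u\|^2$ and $0\in\U$. Then $0\le V_i\le\max_\X g/(1-\gamma)$, which bounds the Hessian of every $H_i$. So (iii) holds for some $\sigma$ whenever
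\[
\gamma\|B\|^2\,\max_\X g\int\|\nabla^2p\|<(1-\gamma)\mu\,.
\]
This condition involves neither convexity in the state nor the strong duality assumption of \cite{warrington}.

\section{Conclusion}\label{sec:conclusion}

This paper showed that, with fewer inputs than states, a greedy policy needs asymptotically fewer Benders cuts than the cost-to-go. The exponent is set by the Lie brackets of the input directions. The saving comes from sampling densely along those directions and sparsely across them, which leaves a policy loss of the order of the \emph{square} of the value error. Since $d\ge(n+m)/4$, the lower bounds also show that in cases (a) and (b) no placement of cuts removes the curse of dimensionality.

Several questions remain. For state-dependent input directions, and for deterministic systems, our construction uses $\Ws$, and we have no one-stage algorithm that attains the exponent. Outside cases (a) and (b), the lower bound requires a value error of at most $\sqrt\epsilon$. Lastly, the results are asymptotic in $\epsilon$, and the size of the saving at practical tolerances has yet to be measured.

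\appendix[Input-constrained LQR]

Consider the class used in the experiments of \cite{warrington}:
\begin{itemize}
\item $f(x,u)=Ax+Bu$, with $A$ Schur stable and $B$ of rank $m$;
\item $\ell(x,u)=\frac12x^\top Qx+\frac12u^\top Ru$, with $Q,R\succ0$;
\item $\U$ is a polytope with the origin in its interior;
\item $\gamma=1$, and there is no noise.
\end{itemize}
Here $\Ws=V^\star$ is strongly convex. It is an infimum of quadratics in $x$ with a common Hessian, so its gradient is Lipschitz. On a bounded set the problem reduces to a finite-horizon quadratic program \cite{chmielewski}, whose value is piecewise quadratic on finitely many polyhedra \cite{bemporad}.

Call a function $W$ \emph{admissible} if it is strongly convex, has a Lipschitz gradient, and on each bounded set is quadratic on the cells of a finite hyperplane arrangement. A \emph{$(\delta,\eta)$-scheme} on a set is a finite family of affine minorants of $W$ with two properties at each point $y$ of the set. Their maximum is within $\eta$ of $W(y)$, and every active slope $\nu$ has $\|B^\top(\nu-\nabla W(y))\|\le\delta$. We first show that schemes can be joined.

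\begin{lem}\label{lem:glue}
For admissible $W$ there are $K\ge1$ and $\lambda>0$ with the following property. Let finitely many balls have centres $b_p$ and radii $r_p\in[\delta,1]$, with $|r_p-r_q|\le\lambda\|b_p-b_q\|$. If the $K$-fold dilate of each ball has a $(\delta,\delta r_p)$-scheme, then the union of the balls has a $(C\delta,C\delta)$-scheme with the same total number of cuts.
\end{lem}
\begin{proof}
Lower each cut of scheme $p$, with slope $\nu$, by
\[
\Lambda_p(\nu):=(\delta/r_p)\|\nu-\nabla W(b_p)\|^2.
\]
Since $\nabla W$ is Lipschitz, any affine minorant $l$ with slope $\nu$ satisfies $\|\nu-\nabla W(y)\|^2\le C(W(y)-l(y))$.

Let $y$ lie in ball $q$. A cut active at $y$ in scheme $q$ has error at most $C\delta r_q$ after lowering. Now let $l$ be a cut of scheme $p$, with slope $\nu$, that is active at $y$ after lowering. Then
\[
\|\nu-\nabla W(y)\|^2+\Lambda_p(\nu)\le C\delta r_q\,.
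\]
By strong convexity, $\|y-b_p\|\le C\sqrt{r_pr_q}$. For small $\lambda$ this forces $r_p/r_q\in[\frac12,2]$. So $\|y-b_p\|\le Cr_p$, and $\bar y:=y-\nabla\Lambda_p(\nu)$ is within $C\delta$ of $y$. These constants do not depend on $K$, which we take large enough that scheme $p$ applies at all points used below.

Let $l'$, with slope $\nu'$, be active at $\bar y$ in the original scheme $p$. Expanding $\Lambda_p$ about $\nu$ in $l(y)-\Lambda_p(\nu)\ge l'(y)-\Lambda_p(\nu')$ gives
\[
l(\bar y)\ge l'(\bar y)-(\delta/r_p)\|\nu'-\nu\|^2\ge l'(\bar y)-C\delta^2.
\]
For a unit vector $u$, the slope property of scheme $p$ gives
\[
l(\bar y+\delta Bu)\le l'(\bar y)+\delta\nabla W(\bar y)^\top Bu+C\delta^2.
\]
Subtracting yields $\|B^\top(\nu-\nabla W(y))\|\le C\delta$.
\end{proof}

\begin{prop}\label{prop:lqr}
For the class above and any compact $\X$, the conclusion of Theorem \ref{thm:upper} holds with $d=(n+m)/4$.
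\end{prop}
\begin{proof}
Call a set \emph{cheap} if it has a $(\delta,\delta)$-scheme with $O(\delta^{-(n+m)/2})$ cuts for all $\delta\in(0,1]$. By Lemma \ref{lem:policy}, it suffices to show that $\Y$ is cheap. By Lemma \ref{lem:glue} with equal radii, a compact set is cheap if each of its points has a cheap neighbourhood.

We prove that every point has one, for all admissible functions in all dimensions. We use induction on the codimension $k$ of the intersection $T$ of the hyperplanes through the point. If $k=0$, then $W$ is locally quadratic, and the proof of Theorem \ref{thm:upper} gives the scheme.

Let $k\ge1$. Move the point to the origin and subtract the tangent plane there. Near the origin, $W$ then agrees with an admissible function that is positively homogeneous of degree two, and we may replace it by that function. To see this, let $l$ be a cut for the homogeneous function with error at most $\delta$ near the origin. The minimizer of $W-l$ lies within $C\sqrt\delta$ of that point, where the two functions agree, so $l$ also lies below the original $W$.

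The subspace $T$ lies in the closure of every cell. Hence $\nabla W$ is linear on $T$, and
\begin{equation}\label{eq:split}
W(v+t)=W(v)+v^\top\nabla W(t)+W(t)\,,\quad t\in T\,.
\end{equation}
Let $T':=\{t\in T:B^\top\nabla W(t)=0\}$, and let $E$ be the orthogonal complement of $\nabla W(T')$. Then $\R^n=E\oplus T'$, the range of $B$ lies in $E$, and $W$ is a sum of a function on $E$ and a function on $T'$. The second summand needs only $O(\delta^{-\dim T'/2})$ tangent cuts, since its slopes do not affect the input directions. Taking sums of cuts, it suffices to treat $W$ on $E$. As $\dim(T\cap E)\le m$, we may now assume that $n=k+s$, with $s:=\dim T\le m$.

Shrink $\lambda$ so that $\lambda\le1/(2K)$, and put $r(b):=\max\{\delta,\lambda\operatorname{dist}(b,T)\}$. The unit ball can be covered by balls with centres $b$ and radii $r(b)$, of which $O(r^{-s})$ have a radius in $[r,2r]$ for each $r=2^i\delta$. For a ball of radius $\delta$, a bounded number of tangent cuts gives the scheme required by Lemma \ref{lem:glue}.

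For a ball of radius $r>\delta$, translation along $T$ and scaling by $1/r$ map its $K$-fold dilate into the fixed compact set
\[
\{z:\|z\|\le2/\lambda,\ \operatorname{dist}(z,T)\ge1/(2\lambda)\}\,.
\]
All points of this set have codimension less than $k$, so it is cheap. By homogeneity and \eqref{eq:split}, a $(\delta/r,\delta/r)$-scheme on it gives a $(\delta,\delta r)$-scheme on the dilate, with $O((r/\delta)^{(n+m)/2})$ cuts. Lemma \ref{lem:glue} joins all these schemes. The total number of cuts is at most
\[
C\sum_{r=2^i\delta\le1}r^{-s}(r/\delta)^{(n+m)/2}\le C\delta^{-(n+m)/2},
\]
because $(n+m)/2-s=(k+m-s)/2>0$.
\end{proof}

If $A$ is invertible and $\X$ contains a ball about the origin, then Assumptions \ref{ass:W}--\ref{ass:point} hold on a smaller such ball. Case (c) of Theorem \ref{thm:lower} then shows that the exponent in Proposition \ref{prop:lqr} is optimal among cuts with value error at most $\sqrt\epsilon$.

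\end{document}
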